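\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\la}{\lambda}
\newcommand{\vp}{\varepsilon}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
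\allowdisplaybreaks

\begin{document}

\title[Synchronization of Independent Regimes]{Synchronization of Independent Regimes in Risk Sensitive Portfolio Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a jump diffusion market in which every asset has its own semi-Markov regime, and ask whether these independent regimes oscillate together under the worst case measure of a risk sensitive investor. We treat many identically distributed stationary regimes acting through their empirical distribution, with convergent hazard rates and age independent destination probabilities. If the embedded chain is reversible and the holding time densities are log-convex, then no such market synchronizes, and a finite dimensional formula gives the optimal growth rate per asset. The proof rests on a Feynman--Kac inequality for time dependent potentials with the exact growth rate in its exponent. For gamma holding times, synchronization is impossible precisely when the chain is reversible and every shape parameter is at most one. A decreasing hazard rate does not prevent it. In a one factor market with two symmetric regimes, it occurs on an explicit parameter interval whenever the gamma shape exceeds $\sqrt2$.
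\end{abstract}

\maketitle

{\bf AMSC:} 91G10, 60K15, 60F10, 93E20

\section{Introduction}

\noindent The risk sensitive criterion, brought into dynamic asset management by Bielecki and Pliska \cite{BP}, has a familiar interpretation as a game. The investor maximizes expected logarithmic wealth, while an opponent distorts the law of the market and pays for the distortion in relative entropy. The measure chosen by the opponent describes the scenario against which the investor is guarding.

The criterion was studied in \cite{GGK} for a market driven by one semi-Markov process. Das, Goswami and Rana \cite{DGR} give each asset an independent age-dependent process of its own. They solve the finite horizon problem through a nonlocal equation with one age variable per asset, and find that the optimal portfolio does not involve the transition rates. The optimal value and the worst case scenario do involve them.

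This model raises a question which has no counterpart for a single regime. A process that remembers its age is an imperfect clock. With many independent clocks, the fraction of assets in each regime is almost constant in time. The opponent may move these fractions to a more harmful position and hold them there. We call this a static scenario, and its best version is found by a finite dimensional maximization. The opponent may also bring the clocks into phase, so that the whole market swings between regimes. For which transition rates can the second choice be better?

For a reversible Markov chain the answer follows from a standard energy estimate, see Wu \cite{Wu}. It bounds a Feynman--Kac expectation by the top eigenvalue of the symmetrized generator, which in that case is the true growth rate. The corresponding bound for periodic patch models with symmetric migration is contained in \cite{LLS} and \cite{Ka}. Monmarch\'e, Schreiber and Strickler \cite{MSS} compute the correction to the slow switching limit, and show by example that asymmetric migration changes the picture. A process which carries its age is not reversible as a Markov process, and symmetrization then loses the growth rate. For age structured equations, \cite{CGP} compares Floquet and Perron eigenvalues in the other direction, bounding the former from below. The idea that an optimal large deviation may depend on time in a homogeneous system comes from the study of lattice gases \cite{BDGJL}, \cite{BD}. Joint limits of many particles and long times are treated for diffusions in \cite{JMF}, and large deviations of one Markov renewal process in \cite{MZ}.

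We work with stationary clocks whose hazard rates converge and whose next state does not depend on the age. Our main estimate says that, if the embedded chain is reversible and the holding time densities are log-convex, then
\[
\EE\exp\int_0^T v(t,X_t)\,dt\le\exp\int_0^T\Lambda(v(t,\cdot))\,dt
\]
for every bounded $v$, where $\Lambda$ is the exact growth rate for constant potentials. We derive it from a weighted inequality for Volterra kernels, proved by Jensen's inequality and a change of variables. It bounds the optimal wealth for any number of assets. It also implies that large markets, in which identically distributed clocks act through their empirical distribution, never synchronize. We then give three conditions under which some large market does synchronize. They complete the classification of Markov clocks and of gamma clocks. They also show that, among $C^2$ densities, log-convexity is the weakest sufficient condition that is preserved by ageing and admits the exponential laws. To our knowledge the question and these results are new, apart from the cases described in Remark \ref{lift}.

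Section 2 sets up the model. The theorems are stated and proved in Section 3. Section 4 treats a one factor market, where the holding time density $ye^{-y}$ used in the numerical example of \cite{DGR} already produces synchronization. Section 5 lists what remains open, and the Appendix proves three auxiliary lemmata.

\section{Model Description}

\subsection{Model parameters}
Let $\cX=\{1,\ldots,k\}$ with $k\ge2$. A \emph{clock} is a semi-Markov process $X$ on $\cX$ together with its age $Y$, the time since its last transition. We write $Z=(X,Y)$. The following conditions on the transition rates are in force throughout.

\begin{itemize}
\item[\textbf{(A1)}] $\la_{ij}(y)=p_{ij}\la_i(y)$, where $p$ is an irreducible stochastic matrix with zero diagonal.
\item[\textbf{(A2)}] Each $\la_i:(0,\infty)\to(0,\infty)$ is continuous, is integrable near $0$, and has a limit $\gamma_i\in[0,\infty]$ at infinity. With $\bar F_i(y):=\exp(-\int_0^y\la_i)$, the mean holding time $d_i:=\int_0^\infty\bar F_i$ is finite.
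\end{itemize}

The holding time density is $f_i=\la_i\bar F_i$. Let $q$ solve $qp=q$ and $\sum_iq_id_i=1$. Unless an initial point is indicated, $Z_0$ has the stationary density $q_i\bar F_i(y)$. Then $X_t$ has the law $\pi_i:=q_id_i$, and state $i$ is entered at rate $q_i$. The next two conditions are assumed only where stated.

\begin{itemize}
\item[\textbf{(A3)}] $q_ip_{ij}=q_jp_{ji}$ for all $i,j$.
\item[\textbf{(A4)}] $\ln f_i$ is convex on $(0,\infty)$ for every $i$.
\end{itemize}

We use two facts on regenerative processes whose cycle length has a density \cite[Chapters VI and VII]{As}. If the mean cycle length is finite, the law at time $t$ converges in total variation to the stationary law. If the cycle length has an exponential moment, stationary covariances of bounded functions decay exponentially. For $Z$ the first convergence is uniform over bounded initial ages, since the corresponding residual holding times are tight.

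\subsection{Optimal control problem}
We recall the market of \cite{DGR}. Let $X^0,\ldots,X^n$ be independent clocks and $\mathbf X=(X^0,\ldots,X^n)$. If $u_t\in\RR^n$ lists the fractions invested in the risky assets, the wealth satisfies
\[
\frac{dV_t}{V_{t-}}=\big(r(t,\mathbf X_t)+b(t,\mathbf X_t)u_t\big)dt+u_t^*\sigma(t,\mathbf X_t)dW_t+\sum_j\int[u_{t-}^*\eta(z)]_j\,N_j(dt,dz_j),
\]
with a constant $V_0>0$. The Brownian motion $W$, the finitely many Poisson measures $N_j$ and the clocks are independent. The L\'evy measures $\nu_j$ are finite, $\eta_{lj}\in L^2(\nu_j)$, the coefficients are continuous in $t$, and $\sigma\sigma^*$ is positive definite. An admissible $u$ is bounded, adapted and rcll. It takes values in a closed convex set $\mathbb A_1\ni0$ on which the numbers $1+[u^*\eta(z)]_j$ have a positive lower bound. For $\theta>0$ the investor maximizes $J(u):=-\frac2\theta\ln\EE V_T^{-\theta/2}$. Put
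\[
g_\theta(t,x,u):=-\frac\theta2(r+bu)+\frac\theta4\Big(1+\frac\theta2\Big)u^*\sigma\sigma^*u+\sum_j\int\Big((1+[u^*\eta]_j)^{-\theta/2}-1\Big)d\nu_j
\]
and $h_\theta(t,x):=\min_{u\in\mathbb A_1}g_\theta(t,x,u)$. As shown in \cite[Section 3]{DGR}, the minimizer gives an admissible optimal strategy $u^\star(t,\mathbf X_t)$, and
\begin{equation}\label{value}
\sup_uJ(u)=\ln V_0-\frac2\theta\ln\Psi,\qquad \Psi=\Psi_{n,T}:=\EE\exp\int_0^Th_\theta(t,\mathbf X_t)\,dt .
\end{equation}
Our rates may be less regular than those of \cite{DGR}, but \eqref{value} is unaffected. Indeed, by It\^o's formula $(V_T/V_0)^{-\theta/2}$ equals $\exp\int_0^Tg_\theta(t,\mathbf X_t,u_t)dt$ times a stochastic exponential with bounded integrands. The latter has mean one given the paths of the clocks.

The opponent's optimal measure has density proportional to $V_T^{-\theta/2}$. Under $u^\star$, its restriction to the clocks is the \emph{worst case measure}
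\[
dP^\star:=\Psi^{-1}\exp\Big(\int_0^Th_\theta(t,\mathbf X_t)\,dt\Big)dP .
\]
Without jumps and constraints we have
\begin{equation}\label{merton}
h_\theta=-\frac\theta2r-\frac{\theta}{2(2+\theta)}\,b(\sigma\sigma^*)^{-1}b^* .
\end{equation}

\subsection{Transforms of the holding time distributions}
We identify functions on $\cX$ with vectors and, when they act as multipliers, with diagonal matrices. Let $\cP$ be the simplex of probability vectors, with the $\ell^1$ norm $|\cdot|$. Put $z_i(c):=\int_0^\infty e^{cy}f_i(y)dy$ and $z(w):=(z_i(w_i))_i$. Writing $\spr$ for the spectral radius, define
\begin{gather*}
\cC:=\{w\in\RR^k:\ z(w)\text{ is finite and }\spr(z(w)p)\le1\},\\
\Lambda(v):=\min\{c\in\RR:\ v-c\one\in\cC\},\qquad I(m):=\sup_{w\in\cC}\langle m,w\rangle\quad(m\in\cP).
\end{gather*}
These are the usual growth rate and occupation cost of one clock, compare \cite{MZ}. We need only the definitions and the next three lemmata, whose proofs are in the Appendix.

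\begin{Lemma}\label{L1}
(i) $\Lambda$ is well defined, convex and nondecreasing. It satisfies $\Lambda(v+c\one)=\Lambda(v)+c$ and $\min v\le\Lambda(v)\le\max v$, and
\[
\Lambda(v)=\max_{m\in\cP}\{\langle m,v\rangle-I(m)\}.
\]
(ii) If $w+\vp\one\in\cC$ for some $\vp>0$, then $\sup_{i,y,t}\EE_{i,y}\exp\int_0^tw(X_s)ds<\infty$.
\end{Lemma}

We call $w$ \emph{regular} if $w_i<\gamma_i$ for all $i$ and $\spr(z(w)p)=1$. Let $\xi>0$ then satisfy $z(w)p\,\xi=\xi$. The clock \emph{tilted by $w$} has the parameters
\[
\tilde f_i(y):=e^{w_iy}f_i(y)/z_i(w_i),\qquad \tilde p_{ij}:=z_i(w_i)p_{ij}\xi_j/\xi_i .
\]
All its objects carry a tilde. Its holding times have exponential moments, and $\tilde\Lambda(v)=\Lambda(w+v)$ by similarity of the defining matrices.

\begin{Lemma}\label{L2}
Let $w$ be regular. There is a positive continuous function $\varphi$ on $\cX\times[0,\infty)$ such that, on paths up to time $T$,
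\[
\frac{d\tilde P_{i,y}}{dP_{i,y}}=\frac{\varphi(Z_T)}{\varphi(i,y)}\exp\int_0^Tw(X_t)\,dt .
\]
The relative entropy of the stationary laws on $[0,T]$ satisfies $\Ent(\tilde P|P)\le T\langle\tilde\pi,w\rangle+C$, with $C$ independent of $T$.
\end{Lemma}

Equip $\mathbb C^k$ with the inner product $(u,v):=\sum_iq_i\bar u_iv_i$. Let $\Pi$ be the orthogonal projection onto $H_0:=\one^\perp$, and let $G$ be the inverse of $\Id-p$ on $H_0$. Let $c_i$ be the variance of $f_i$ divided by $d_i^2$. For a vector $v$ put $\hat v:=d\,(v-\langle\pi,v\rangle\one)\in H_0$.

\begin{Lemma}\label{L3}
For a tilted clock, or a clock with all $\gamma_i>0$, the following hold.

(i) $\Lambda$ is analytic near $0$, $\nabla\Lambda(0)=\pi$, and $\nabla^2\Lambda(0)[v,v]=(\hat v,(G+G^*-\Id+c)\hat v)$.

(ii) Let $v\in H_0$ and $C_v(t):=\EE[\bar v(X_0)v(X_t)]-|\langle\pi,v\rangle|^2$. For $\operatorname{Re}s>0$,
\[
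\int_0^\infty e^{-st}C_v(t)\,dt=\frac{C_v(0)}s-\frac{(v,R(s)v)}{s^2},
\]
where $R(s)$ is the inverse on $H_0$ of $\Pi(1-z(-s\one))^{-1}+G-\Id$.
\end{Lemma}

In this situation $C_v$ decays exponentially. Put $\cS_v(\omega):=2\operatorname{Re}\int_0^\infty e^{-\mathrm i\omega t}C_v(t)dt$. Writing a variance as the double integral of a covariance, we get for $\omega\ne0$
\begin{equation}\label{spec}
\lim_{t\to\infty}\frac1t\Var\int_0^t\operatorname{Re}\big(e^{-\mathrm i\omega s}v(X_s)\big)ds=\frac12\cS_v(\omega).
\end{equation}

\subsection{Large markets}
Let $L(x):=\frac1n\sum_{l=1}^n\delta_{x^l}\in\cP$ and $L_t:=L(\mathbf X_t)$.

\begin{Definition}
A large market with profile $\Phi$ is a sequence of markets, indexed by $n$, in which $X^1,X^2,\ldots$ are copies of one clock, $\Phi:\cP\to\RR$ is Lipschitz, and
\[
\vp_n:=\sup_{t,x}\big|n^{-1}h_\theta(t,x)-\Phi(L(x))\big|\longrightarrow0 .
\]
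Its static value is $\rho(\Phi):=\max_{\cP}(\Phi-I)$.
\end{Definition}

Every Lipschitz function is a profile, up to an additive constant. Indeed, for $\Phi\le0$ use \eqref{merton} with constant $r$, $\sigma=\Id+\one\one^*/n$ and $b_l=(-8(2+\theta)\Phi(L(x))/\theta)^{1/2}$. In the example of Section 4 each asset depends on its own regime only.

For $\tau>0$ cut $[0,T]$ into consecutive blocks of length $\tau$, the last one possibly shorter. A superscript $\tau$ on a function of time denotes its average over the current block. Put
\[
\cO_\tau:=\frac1T\,\EE^\star\int_0^T|L_t-L^\tau_t|\,dt .
\]
The same quantity under $P$ is $O(n^{-1/2})$. Below, $n$ and $T$ tend to infinity jointly, with no relation between them.

\begin{Definition}
A large market synchronizes if $\limsup_{n,T\to\infty}\cO_\tau>0$ for some $\tau>0$.
\end{Definition}

\section{Static and Synchronized Scenarios}

\noindent We state the results first. Let $\Lambda^l$ be the function $\Lambda$ of the $l$-th clock. We let it act on the variable $x^l$ of a function of $(x^0,\ldots,x^l)$, which leaves a function of $(x^0,\ldots,x^{l-1})$.

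\begin{Theorem}\label{T1}
(i) Under \emph{\textbf{(A1)}--\textbf{(A4)}}, for every $T$ and every bounded measurable $v:[0,T]\times\cX\to\RR$,
\begin{equation}\label{main}
\EE\exp\int_0^Tv(t,X_t)\,dt\le\exp\int_0^T\Lambda(v(t,\cdot))\,dt .
\end{equation}
(ii) If $X^0,\ldots,X^n$ satisfy \emph{\textbf{(A1)}--\textbf{(A4)}}, possibly with different parameters, then
\[
\sup_uJ(u)\ge\ln V_0-\frac2\theta\int_0^T\Lambda^0\Lambda^1\cdots\Lambda^nh_\theta(t,\cdot)\,dt .
\]
\end{Theorem}

\begin{Theorem}\label{T2}
Under \emph{\textbf{(A1)}--\textbf{(A4)}} no large market synchronizes, and
\[
\lim_{n,T\to\infty}\frac{\ln\Psi}{nT}=\rho(\Phi).
\]
Thus the optimal growth rate per asset is $-\frac2\theta\rho(\Phi)$.
\end{Theorem}

\begin{Theorem}\label{T3}
Assume \emph{\textbf{(A1)}}, \emph{\textbf{(A2)}} and one of the following.
\begin{itemize}
\item[(a)] For some $i$, either $\gamma_i=\infty$ or $\int_0^y(\gamma_i-\la_i)\to\infty$ as $y\to\infty$.
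\item[(b)] All $\gamma_i$ are positive and \emph{\textbf{(A3)}} fails.
\item[(c)] $k=2$, $f_1$ is positive and $C^2$ on $[0,\infty)$ with $(\ln f_1)''(0)<0$, and $\la_2$ is a constant $\beta$ exceeding a threshold that depends on $f_1$.
\end{itemize}
Then there is a large market with convex profile which synchronizes and satisfies
\begin{equation}\label{excess}
\liminf_{n,T\to\infty}\frac{\ln\Psi}{nT}>\rho(\Phi).
\end{equation}
\end{Theorem}

\begin{Corollary}\label{C1}
(i) Assume \emph{\textbf{(A1)}}, and let $f_i$ be a gamma density with shape $\alpha_i$ and arbitrary rate. No large market synchronizes if and only if \emph{\textbf{(A3)}} holds and all $\alpha_i\le1$. In particular, for Markov clocks the criterion is reversibility.

(ii) Let $\la$ satisfy \emph{\textbf{(A2)}} and have a $C^2$ density $f$ on $(0,\infty)$. Then $f$ is log-convex if and only if, for all $y_0,\beta>0$, no large market with $k=2$ and rates $\la_1=\la(y_0+\cdot)$, $\la_2=\beta$ synchronizes.

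(iii) In Theorem \ref{T2}, \emph{\textbf{(A4)}} cannot be weakened to the condition that all $\la_i$ are nonincreasing.
\end{Corollary}

\begin{Remark}\label{lift}
\normalfont Theorem \ref{T2} with a linear profile shows that the exponent in \eqref{main} is attained, to leading order in $T$, for every constant $v$. If \textbf{(A3)} holds and all $f_i$ are mixtures of exponentials, as gamma densities with $\alpha_i\le1$ are, then $X$ is a function of a reversible Markov process. In that case \eqref{main} can also be obtained from the classical energy estimate. This route is closed for any other density, such as the log-convex one proportional to $\exp(-y+(1-y)_+^3)$. The reason is that, for a function of a stationary reversible Markov process, the probability of staying at $i$ throughout $[0,t]$ is completely monotone in $t$. For a clock its second derivative is $q_if_i(t)$.
\end{Remark}

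\subsection{The Volterra operator}
Log-convexity enters only through the following inequality.

\begin{Proposition}\label{kernel}
Let $f:(0,\infty)\to(0,\infty)$ be log-convex and $z(c):=\int_0^\infty e^{cy}f(y)dy$. Let $w:\RR\to\RR$ be bounded and measurable, with $z(w(u))<\infty$ for all $u$. Then for all measurable $a_1,a_2\ge0$,
\begin{equation}\label{ker}
\iint_{s<t}a_1(s)a_2(t)f(t-s)e^{\int_s^tw}\,ds\,dt\le\int_\RR\frac{a_1^2+a_1a_2+a_2^2}{3}(u)\;z(w(u))\,du .
\end{equation}
\end{Proposition}

\begin{proof}
We may assume that the right side is finite. Then $a_1,a_2\in L^2$, because $z(w)$ is bounded away from zero. We may also assume that they are positive, by adding $\vp e^{-|u|}z(w(u))^{-1/2}$ to both and letting $\vp\downarrow0$ at the end. For $s<u<t$ put
\[
A_1:=\int_s^ua_1,\quad A_2:=\int_u^ta_2,\quad \vartheta:=\frac{A_1}{A_1+A_2},\quad \ell:=\frac{A_1+A_2}{(1-\vartheta)a_1(u)+\vartheta a_2(u)} .
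\]
Fix $s$ and $t$. As a function of $u$, $\vartheta$ is absolutely continuous and increases from $0$ to $1$, with derivative $1/\ell$. Hence $du/\ell$ is a probability measure on $(s,t)$. Under it the vector $(\ell,\ell w(u))$ has mean $(t-s,\int_s^tw)$. The function $(y,x)\mapsto f(y)e^x$ is jointly convex, being the exponential of a convex function. Jensen's inequality gives
\[
f(t-s)e^{\int_s^tw}\le\int_s^tf(\ell)e^{\ell w(u)}\,\frac{du}\ell .
\]
Multiply by $a_1(s)a_2(t)$, integrate, and use Tonelli's theorem to fix $u$ first. The maps $(s,t)\mapsto(A_1,A_2)\mapsto(\ell,\vartheta)$ are injective, and
\[
a_1(s)a_2(t)\,ds\,dt=dA_1\,dA_2=\big((1-\vartheta)a_1(u)+\vartheta a_2(u)\big)^2\,\ell\,d\ell\,d\vartheta .
\]
So the integral over $s<u<t$ is at most
\[
\int_0^1\big((1-\vartheta)a_1(u)+\vartheta a_2(u)\big)^2d\vartheta\int_0^\infty f(\ell)e^{\ell w(u)}d\ell,
\]
which is the integrand on the right of \eqref{ker}.
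\end{proof}

The quadratic form in \eqref{ker} equals $\frac12(a_1^2+a_2^2)-\frac16(a_1-a_2)^2$. Its first term suffices for \eqref{main}. The second lets us add a time derivative to the potential at quadratic cost, and this will exclude oscillations.

\begin{Proposition}\label{FK}
Assume \emph{\textbf{(A1)}--\textbf{(A4)}} and let $K>0$. There are $C,\vp_0>0$, depending only on $K$ and the clock, with the following property. Let $v$ be bounded and measurable with $|v(t,i)-v(t,j)|\le K$. Let $U(t,i)$ be Lipschitz in $t$, vanish at $t=0$ and $t=T$, and satisfy $\|U\|_\infty\le\vp_0$. Then
\[
\EE\exp\int_0^T(v+\partial_tU)(t,X_t)\,dt\le\exp\Big(\int_0^T\Lambda(v(t,\cdot))\,dt+C\|U\|_\infty^2T\Big).
\]
\end{Proposition}

\begin{proof}
Let $C:=5/\min_i(\ln z_i)'(-K-1)$. The largest eigenvalue of the quadratic form $\frac13(e^{-2x}a_1^2+a_1a_2+e^{2x}a_2^2)$ is
\[
\tfrac13\Big(\cosh2x+\sqrt{\sinh^22x+\tfrac14}\Big)=\tfrac12\big(1+4x^2+O(x^4)\big).
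\]
Choose $\vp_0\le C^{-1/2}$ such that this is at most $\frac12e^{5x^2}$ for $|x|\le\vp_0$. On $[0,T]$ define
\[
w^1(t):=v(t,\cdot)-\Lambda(v(t,\cdot))\one,\qquad w^2:=w^1-C\|U\|_\infty^2\one,\qquad w:=w^2+\partial_tU,
\]
and extend these functions and $U$ by zero to $\RR$. Put $\zeta(t):=z(w^1(t))$. Then $w^1\ge-K$, $\zeta$ is bounded away from zero, and $\spr(\zeta(t)p)\le1$. By convexity of $\ln z_i$ we have $e^{5\|U\|_\infty^2}z(w^2)\le\zeta$ on $[0,T]$. We must show that
\[
E:=\EE\exp\int_0^Tw(t,X_t)\,dt\le1 .
\]

Consider the operators
\[
(\cK_ia)(s):=\int_s^\infty f_i(t-s)e^{\int_s^tw_i}a(t)\,dt,\qquad(\cK\phi)_i:=\cK_i\big((p\phi)_i\big).
\]
Proposition \ref{kernel}, applied to $w^2_i$, $a_1e^{-U_i}$ and $a_2e^{U_i}$, gives $\int a_1\cK_ia_2\le\frac12\int(a_1^2+a_2^2)\zeta_i$. By homogeneity and duality,
\[
\int(\cK_ia)^2/\zeta_i\le\int a^2\zeta_i .
\]
By \textbf{(A3)} the matrix $\zeta^{1/2}p\,\zeta^{1/2}$ is self-adjoint for $(\cdot,\cdot)$. It is similar to $\zeta p$, so its norm is at most one. Thus $\sum_iq_i\zeta_i(p\phi)_i^2\le\sum_iq_i\phi_i^2/\zeta_i$ at each time. The two estimates show that $\cK$ has norm at most one for the inner product
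\[
[\phi,\phi']:=\sum_iq_i\int_\RR\phi_i\phi_i'/\zeta_i .
\]

Let $\psi_i(s)$ be the expectation of $\exp\int_s^\infty w(t,X_t)dt$ for a clock entering $i$ at time $s$. It is bounded, equals $1$ for $s\ge T$, and tends to $E$ as $s\to-\infty$ by convergence in total variation. Conditioning on the first transition gives $\psi=\cK\psi$. Put $\chi(x):=e^{-|x|}$, $\psi^\vp(s):=\chi(\vp s)\psi(s)$ and $\Delta^\vp:=\cK\psi^\vp-\psi^\vp$. Since $\psi^\vp+\Delta^\vp$ has no larger norm than $\psi^\vp$, we have $[\psi^\vp,\Delta^\vp]\le0$. With $s=x/\vp$ this inner product is
\[
\sum_iq_i\int_\RR\int_0^\infty\frac{\psi_i(s)\,(p\psi)_i(s+y)}{\zeta_i(s)}\,e^{\int_s^{s+y}w_i}\,\chi(x)\frac{\chi(x+\vp y)-\chi(x)}\vp\,f_i(y)\,dy\,dx .
\]
The integrand is dominated by a constant times $\chi(x)yf_i(y)$. Letting $\vp\downarrow0$ we obtain
\[
0\ge\sum_iq_id_i\Big(E^2\int_{-\infty}^0\chi\chi'+\int_0^\infty\chi\chi'\Big)=\frac{E^2-1}2 .\qedhere
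\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Part (i) is Proposition \ref{FK} with $U=0$. For (ii), condition on the paths of $X^0,\ldots,X^{n-1}$ and apply (i) to $X^n$. This bounds $\Psi$ by the same expression with $\Lambda^nh_\theta$ in place of $h_\theta$. Repeat with $X^{n-1},\ldots,X^0$ and use \eqref{value}.
\end{proof}

\subsection{The static value}
From now on $K$ is a Lipschitz constant of $\Phi$, $\rho:=\rho(\Phi)$, and $\cH:=n\int_0^T\Phi(L_t)dt$. For a functional $\cG$ of the clocks which is bounded below, Jensen's inequality under $P^\star$ gives
\begin{equation}\label{jensen}
\EE^\star\cG\le\ln\EE e^{\cH+\cG}-\ln\Psi+nT\vp_n .
\end{equation}

\begin{Proposition}\label{lower}
Under \emph{\textbf{(A1)}} and \emph{\textbf{(A2)}}, every large market has $\liminf(nT)^{-1}\ln\Psi\ge\rho$.
\end{Proposition}

\begin{proof}
Let $\mathcal A$ be the set of $(m,c)\in\cP\times\RR$ for which there are laws $Q_T$ on paths of one clock such that $X_t$ has law $m$ for all $t\le T$ and $\limsup_TT^{-1}\Ent(Q_T|P)\le c$. Relative entropy is convex, so the closure of $\mathcal A$ is the epigraph of a closed convex function $I_0\ge0$.

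Let $v\in\RR^k$ and $w:=v-\Lambda(v)\one\in\cC$. Then $w_i\le\gamma_i$ for all $i$. Suppose that $w_i=\gamma_i$ for some $i$. We have
\begin{equation}\label{stay}
P(X_t=i\text{ for all }t\le T)=q_i\int_T^\infty\bar F_i\ge q_i\bar F_i(T+1),
\end{equation}
and conditioning on this event shows that $(\delta_i,w_i)\in\mathcal A$. Otherwise $w$ is regular, by minimality of $\Lambda(v)$, and Lemma \ref{L2} gives $(\tilde\pi,\langle\tilde\pi,w\rangle)\in\mathcal A$. In both cases some $(m,c)\in\mathcal A$ has $\langle m,v\rangle-c=\Lambda(v)$. So the convex conjugate of $I_0$ dominates $\Lambda$, whence $I_0\le I$. By continuity of $\Phi$, the supremum of $\Phi(m)-c$ over $\mathcal A$ is at least $\rho$.

For $(m,c)\in\mathcal A$, the mean of $|L_t-m|$ under $Q_T^{\otimes n}$ is at most $\sqrt{k/n}$. The entropy inequality yields
\[
\frac{\ln\Psi}{nT}\ge\Phi(m)-K\sqrt{k/n}-\vp_n-\frac1T\Ent(Q_T|P),
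\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We first show that
\begin{equation}\label{nested}
\Lambda^1\cdots\Lambda^n(n\Phi\circ L)\le n\rho+K\sqrt{kn}.
\end{equation}
For the operator $\Lambda^l$ on the left choose a maximizer $m^l=m^l(x^1,\ldots,x^{l-1})$ in Lemma \ref{L1}(i). Draw $x^1,\ldots,x^n$ successively with the conditional laws $m^l$. The left side of \eqref{nested} is then the mean of $n\Phi(L(x))-\sum_lI(m^l)$. Put $\bar m:=\frac1n\sum_lm^l$. By convexity of $I$, this random variable is at most $n\rho+nK|L(x)-\bar m|$. The vectors $\delta_{x^l}-m^l$ are martingale differences, so the mean of $|L(x)-\bar m|$ is at most $\sqrt{k/n}$. This proves \eqref{nested}.

Changing one coordinate changes $n\Phi\circ L$ by at most $2K$. The operators $\Lambda^l$ preserve this property, since they are nonexpansive for the supremum norm. We may therefore apply Proposition \ref{FK} to $X^n,\ldots,X^1$ in turn, with the constants belonging to $2K$. For every deterministic $U$ as in that proposition, \eqref{nested} gives
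\begin{equation}\label{upper}
\ln\EE\exp\Big(\cH+n\int_0^T\langle L_t,\partial_tU\rangle\,dt\Big)\le nT\Big(\rho+K\sqrt{k/n}+C\|U\|_\infty^2\Big).
\end{equation}
The case $U=0$ and Proposition \ref{lower} prove that $(nT)^{-1}\ln\Psi\to\rho$.

Next we bound oscillations on short blocks. Let $\mathcal N$ be the total number of transitions of $X^1,\ldots,X^n$ in $[0,T]$. Choose $a>0$ with $z_i(-a)\le e^{-2}$ for all $i$. By Chernoff's bound, one clock makes more than $j$ transitions with probability at most $e^{aT-2j}$. So $\ln\EE e^{\mathcal N}=O(nT)$ for $T\ge1$, and \eqref{jensen} gives $\EE^\star\mathcal N\le C_1nT$. A transition moves $L$ by $2/n$. Therefore
\begin{equation}\label{short}
\cO_\delta\le2C_1\delta\qquad\text{for all }\delta>0 .
\end{equation}

Now fix $\tau$, a number $\delta$ such that $\tau/\delta$ is an integer, and $0<\vp\le\vp_0$. Let $\varsigma$ range over the functions $[0,T]\to\{-1,1\}^k$ that are constant on $\delta$-blocks. There are at most $2^{k(T/\delta+1)}$ of them. Put $U_\varsigma(t):=\frac\vp\tau\int_0^t(\varsigma-\varsigma^\tau)$. This function vanishes at the ends of every $\tau$-block, and $\|U_\varsigma\|_\infty\le\vp$. Block averaging is self-adjoint, so
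\[
\cG:=\frac{n\vp}\tau\int_0^T|L^\delta_t-L^\tau_t|\,dt=\max_\varsigma\ n\int_0^T\langle L_t,\partial_tU_\varsigma\rangle\,dt .
\]
Summing the bounds \eqref{upper} over $\varsigma$, we get $\ln\EE e^{\cH+\cG}\le nT(\rho+C\vp^2+o(1))$. Then \eqref{jensen} gives $\EE^\star\cG\le nT(C\vp^2+o(1))$. Together with \eqref{short},
\[
\limsup_{n,T\to\infty}\cO_\tau\le2C_1\delta+C\tau\vp .
\]
Let $\delta$ and $\vp$ tend to zero.
\end{proof}

\subsection{Synchronized scenarios}
In this subsection only \textbf{(A1)} and \textbf{(A2)} are assumed.

\begin{Proposition}\label{osc}
If a large market satisfies \eqref{excess}, then $\liminf_{n,T\to\infty}\cO_\tau>0$ for all large $\tau$.
\end{Proposition}

\begin{proof}
Let $\vp>0$. Since $\Phi-\rho\le I$ and $\cP$ is compact, there are finitely many vectors $w^1,\ldots,w^M\in\cC-\vp\one$ such that $\Phi(m)\le\rho+2\vp+\max_j\langle m,w^j\rangle$ on $\cP$. Let $C\ge1$ be a bound in Lemma \ref{L1}(ii) for all of them. For a block of length $t$, the conditional expectation of $\exp(n\int_{\rm block}\Phi(L^\tau))$ given the past is at most $MC^ne^{nt(\rho+2\vp)}$. Multiply these bounds over the blocks and apply \eqref{jensen} with $\cG=n\int_0^T(\Phi(L^\tau_t)-\Phi(L_t))dt$. This gives
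\[
-K\cO_\tau\le\rho+2\vp+\frac{\ln C}\tau-\frac{\ln\Psi}{nT}+o(1).
\]
Take $\vp$ small and then $\tau$ large.
\end{proof}

The next proposition turns a gain on one finite interval into a gain in the growth rate. Tilting by the zero vector means leaving the clock unchanged, with $\varphi=1$.

\begin{Proposition}\label{pulse}
Let $w^0$ be regular or zero, and let $\tilde\EE$ refer to the stationary clock tilted by $w^0$. Suppose that a bounded measurable $w:[0,t_0]\to\RR^k$ satisfies
\begin{equation}\label{gain}
\tilde\EE\exp\int_0^{t_0}\big(w(t,X_t)-w^0(X_t)\big)dt>1 .
\end{equation}
Put $\Phi_0(m):=\max\{\langle m,w^0\rangle,\sup_t\langle m,w(t)\rangle\}$. Then every large market with $\Phi-\rho(\Phi)\ge\Phi_0$ satisfies \eqref{excess}. If $w(t)\in\cC$ for all $t$, there is such a market with convex profile.
\end{Proposition}

\begin{proof}
Let $\mathcal B:=\cX\times[0,y_1]$, with $y_1$ so large that \eqref{gain} still holds when the factor $1_{\mathcal B}(Z_{t_0})$ is inserted. Define $\bar w$ with period $t_2:=t_1+t_0$ by $\bar w=w^0$ on $[0,t_1)$ and $\bar w(t)=w(t-t_1)$ on $[t_1,t_2)$. By uniform convergence in total variation, for large $t_1$ there is $\vartheta>1$ with
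\[
\tilde\EE_{i,y}\Big[1_{\mathcal B}(Z_{t_2})\exp\int_0^{t_2}\big(\bar w(t,X_t)-w^0(X_t)\big)dt\Big]\ge\vartheta\qquad\text{for all }(i,y)\in\mathcal B .
\]
Iterate this by the Markov property, and undo the tilt by Lemma \ref{L2}. The function $\varphi$ is bounded above and away from zero on $\mathcal B$, and $P(Z_0\in\mathcal B)>0$. Hence
\[
\EE\exp\int_0^T\bar w(t,X_t)\,dt\ge c_0\,\vartheta^{T/t_2}
\]
for some $c_0>0$. Since $\Phi(L_t)\ge\rho+\langle L_t,\bar w(t)\rangle$, independence gives $\Psi\ge e^{nT(\rho-\vp_n)}c_0^n\vartheta^{nT/t_2}$. This proves \eqref{excess}.

If all $w(t)$ lie in $\cC$, then $\Phi_0\le I$, that is, $\rho(\Phi_0)\le0$. The function $\Phi_0$ is convex and Lipschitz. Subtracting a constant makes it a profile, and does not change $\Phi_0-\rho(\Phi_0)\ge\Phi_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By Propositions \ref{osc} and \ref{pulse}, it is enough to satisfy \eqref{gain} with a function $w$ taking values in $\cC$.

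(a) There are $a<\gamma_i$ and $t_0$ with $e^{at_0}q_i\bar F_i(t_0+1)>1$. Put $w_i=a$ and let the other coordinates of $w$ tend to $-\infty$. Then $z(w)p$ tends to a nilpotent matrix, because $p_{ii}=0$. So some $w\in\cC$ has $w_i=a$. By \eqref{stay}, this constant $w$ satisfies \eqref{gain} with $w^0=0$.

For (b) and (c) we use a second order test. Suppose that $w^0$ is regular and that a bounded real $v$ satisfies
\begin{equation}\label{test}
\widetilde{\Var}\int_0^{t_0}v(t,X_t)\,dt>\int_0^{t_0}\nabla^2\tilde\Lambda(0)[v(t),v(t)]\,dt .
\end{equation}
Put $w(t):=w^0+\vp v(t)-\tilde\Lambda(\vp v(t))\one$, which lies in $\cC$. By Lemma \ref{L3}(i), the logarithm of the left side of \eqref{gain} is $\vp^2/2$ times the difference of the two sides of \eqref{test}, up to $O(\vp^3)$. So \eqref{gain} holds for small $\vp$.

(b) Here $w^0=0$ is regular. On $H_0$ put $A:=\Pi d^{-1}$ and $B:=G-\frac12\Id+\frac12\Pi c$. The operator $A$ is positive definite, and $\hat v=A^{-1}v$ for $v\in H_0$. From
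\[
\frac1{1-z_i(-s)}=\frac1{d_is}+\frac{1+c_i}2+O(s)
\]
we get $R(s)^{-1}=A/s+B+sD+O(s^2)$, where $D$ is self-adjoint because the coefficients of this expansion are real. Since $C_v(0)=(v,A^{-1}v)$, Lemma \ref{L3}(ii) gives
\[
\int_0^\infty e^{-st}C_v(t)\,dt=(\hat v,B\hat v)-s\big(\hat v,(BA^{-1}B-D)\hat v\big)+O(s^2).
\]
Write $B=B_++B_-$ with $B_+^*=B_+$ and $B_-^*=-B_-$. Then
\[
\cS_v(0)=2(\hat v,B_+\hat v),\qquad \cS_v'(0)=2\operatorname{Im}(\hat v,BA^{-1}B\hat v).
\]
The operator $B_+$ is positive definite, because $2B_+=G^*(\Id-p^*p)G+\Pi c$ and $p$ is a contraction.

Suppose that $\cS_v'(0)=0$ for all complex $v\in H_0$. Then $BA^{-1}B$ is self-adjoint, which means that $B_+A^{-1}B_-+B_-A^{-1}B_+=0$. Thus $A^{-1/2}B_-A^{-1/2}$ anticommutes with the positive definite operator $A^{-1/2}B_+A^{-1/2}$. In an eigenbasis of the latter this forces $B_-=0$. So $G=G^*$ and $p=p^*$, contrary to the failure of \textbf{(A3)}.

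Hence $\cS_v(\omega)>\cS_v(0)$ for some $v$ and some $\omega\ne0$. Take $v(t):=\operatorname{Re}(e^{-\mathrm i\omega t}v)$. By \eqref{spec} and Lemma \ref{L3}(i), the two sides of \eqref{test}, divided by $t_0$, tend to $\frac12\cS_v(\omega)$ and $\frac12\cS_v(0)$. So \eqref{test} holds for large $t_0$.

(c) Let $n_j:=\frac1{j!}\int_0^\infty y^je^{-ay}f_1(y)dy$. Taylor's formula at $0$ gives, as $a\to\infty$,
\[
n_j=a^{-j-1}\Big(f_1(0)+(j+1)\frac{f_1'(0)}a+\binom{j+2}2\frac{f_1''(0)}{a^2}+o(a^{-2})\Big).
\]
Therefore $a^6(n_0n_2-n_1^2)\to f_1(0)^2(\ln f_1)''(0)<0$. Fix $a>0$ with $n_0n_2<n_1^2$. The vector $w^0:=(-a,\beta(1-n_0))$ is regular. For the tilted clock, $\tilde d_1$ and $\tilde c_1=2n_0n_2/n_1^2-1<1$ do not depend on $\beta$. Its second holding time is exponential with mean $e_2:=1/(\beta n_0)$, and each state is entered at the rate $\tilde q=1/(\tilde d_1+e_2)$.

Take $v=1_{\{2\}}$. For two states $G=\frac12\Id$, so Lemma \ref{L3}(i) gives
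\[
\nabla^2\tilde\Lambda(0)[v,v]=\tilde q^3\tilde d_1^2e_2^2(\tilde c_1+1)\le\tilde qe_2^2(\tilde c_1+1).
\]
The time spent at $2$ during $[0,t_0]$ has mean $\tilde qe_2t_0$. Its square is at least the sum of the squared lengths of the sojourns at $2$ contained in $[0,t_0]$. This sum has mean
\[
\tilde q\int_0^{t_0}(t_0-y)y^2\tilde f_2(y)\,dy\ge\tilde q\,(2t_0e_2^2-6e_2^3).
\]
So the left side of \eqref{test} is at least $t_0\tilde qe_2^2(2-6e_2/t_0-t_0/\tilde d_1)$. With $t_0=\sqrt{e_2}$, the last factor exceeds $\tilde c_1+1$ for all large $\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
(i) A gamma density satisfies \textbf{(A2)}, with $\gamma_i>0$ equal to its rate. It is log-convex if $\alpha_i\le1$. If $\alpha_i>1$, then $e^{\gamma_iy}\bar F_i(y)$ grows like $y^{\alpha_i-1}$, so (a) holds. Now use Theorems \ref{T2} and \ref{T3}.

(ii) For $k=2$, \textbf{(A3)} is automatic. The rate $\la(y_0+\cdot)$ has a density proportional to $f(y_0+\cdot)$. If $f$ is log-convex, apply Theorem \ref{T2}. Otherwise $(\ln f)''(y_0)<0$ for some $y_0>0$, and (c) applies.

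(iii) The decreasing rate $\la_1(y)=1+e^{-y^2}$ has $(\ln f_1)''(0)=(\ln\la_1)''(0)-\la_1'(0)=-1$, so (c) applies.
\end{proof}

\section{A One Factor Example}

\noindent The profiles in Theorem \ref{T3} were built for the purpose. Synchronization also occurs in a standard market. Label two regimes by $\pm1$, and give both the gamma holding time density with shape $\alpha$ and rate $1$. Take no jumps, no constraints, a constant interest rate, and
\[
b_l(x)=b_0+b_1x^l,\qquad\sigma\sigma^*=\sigma_0^2\,\Id+\sigma_1^2\,\one\one^*,\qquad b_1,\sigma_0,\sigma_1>0 .
\]
With $M:=\frac1n\sum_{l=1}^nx^l$ we have
\[
b(\sigma\sigma^*)^{-1}b^*=\frac{nb_1^2(1-M^2)}{\sigma_0^2}+\frac{n(b_0+b_1M)^2}{\sigma_0^2+n\sigma_1^2}.
\]
The last term is bounded. By \eqref{merton} this is a large market with
\[
\Phi=\frac\kappa2(M^2-1),\qquad\kappa:=\frac{\theta b_1^2}{(2+\theta)\sigma_0^2}.
\]
The investor earns from the difference between the two regimes, and fears that all assets will be in the same one.

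Here $z_i(c)=(1-c)^{-\alpha}$, so $\cC=\{w:\ w_\pm<1,\ (1-w_+)(1-w_-)\ge1\}$. It follows that $\Lambda(c,-c)=\sqrt{1+c^2}-1$, $I=1-\sqrt{1-M^2}$, and
\begin{equation}\label{rho}
\rho=-\frac\kappa2\quad(\kappa\le1),\qquad\rho=\frac1{2\kappa}-1\quad(\kappa>1).
\end{equation}
Thus the static value is the same for every $\alpha$. The true value is not. Put
\[
\cS(\omega):=\frac4{\alpha\omega^2}\operatorname{Re}\tanh\Big(\frac\alpha2\ln(1+\mathrm i\omega)\Big),\qquad\kappa_\alpha:=\Big(\sup_{\omega>0}\cS(\omega)\Big)^{-1}.
\]

\begin{Proposition}
If $\alpha\le1$, this market does not synchronize, and $(nT)^{-1}\ln\Psi$ tends to \eqref{rho} for every $\kappa$. If $\alpha>\sqrt2$, then $\kappa_\alpha<1$, and for $\kappa_\alpha<\kappa\le1$ the market synchronizes and satisfies \eqref{excess}.
\end{Proposition}

\begin{proof}
The first assertion is Theorem \ref{T2}. For $v(x)=x$ we have $(v,v)=1/\alpha$ and $R(s)=2\tanh(\frac\alpha2\ln(1+s))$. So $\cS=\cS_v$ by Lemma \ref{L3}(ii). Expansion at zero gives
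\[
\cS(\omega)=1+\frac{\alpha^2-2}4\,\omega^2+O(\omega^4),
\]
and hence $\kappa_\alpha<1$ for $\alpha>\sqrt2$.

Let $\kappa_\alpha<\kappa\le1$ and choose $\omega>0$ with $\kappa\cS(\omega)>1$. Put $w^0=0$ and
\[
w(t,x):=\vp x\cos\omega t-\frac{\vp^2\cos^2\omega t}{2\kappa}.
\]
Completing the square shows that $\Phi-\rho=\kappa M^2/2\ge\Phi_0$. The logarithm of the left side of \eqref{gain} is
\[
\frac{\vp^2}2\Big(\Var\int_0^{t_0}X_t\cos\omega t\,dt-\frac1\kappa\int_0^{t_0}\cos^2\omega t\,dt\Big)+O(\vp^3).
\]
By \eqref{spec} the bracket is positive for large $t_0$. Fix such a $t_0$, take $\vp$ small, and apply Propositions \ref{pulse} and \ref{osc}.
\end{proof}

For the density $ye^{-y}$ we have $\cS(\omega)=2(2+\omega^2)/(4+\omega^4)$. Its maximum is attained at $\omega^2=2\sqrt2-2$, and $\kappa_2=2\sqrt2-2\approx0.83$. For instance, $\theta=2$ and $b_1^2=1.8\,\sigma_0^2$ give $\kappa=0.9$. With these parameters the best static scenario leaves the regime fractions undistorted. Nevertheless they oscillate under the worst case measure, and the optimal growth rate is strictly below the static prediction.

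\section{Conclusion}

\noindent Under \textbf{(A1)} and \textbf{(A2)}, reversibility and log-convexity keep the worst case scenario of a large market static, and reduce the computation of its growth rate to a maximization over a simplex. Each of the conditions in Theorem \ref{T3} allows independent regimes to oscillate together, at a strictly positive cost to the investor. The classification is complete for gamma clocks. For an arbitrary fixed clock we do not claim that log-convexity is necessary. We have not determined the value of a synchronized market, nor whether its oscillation is periodic. The one factor market with $1<\alpha\le\sqrt2$ and clocks with age-dependent destination probabilities also remain open.

\appendix
\section{Proof of Lemmata}

\noindent If $a<\gamma_i$, then $\la_i\ge a+\vp$ outside a bounded interval, for some $\vp>0$. Hence, uniformly in $y,u\ge0$,
\begin{equation}\label{tail}
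e^{au}\frac{\bar F_i(y+u)}{\bar F_i(y)}\le Ce^{-\vp u},\qquad\int_0^\infty e^{au}\frac{f_i(y+u)}{\bar F_i(y)}\,du\le C .
\end{equation}
The second bound follows from the first by integration by parts.

\begin{proof}[Proof of Lemma \ref{L1}]
(i) The set $\cC$ contains $0$, is stable under decreasing the coordinates, and contains no strictly positive vector. If $w$ lies in its closure, then $w-\vp\one\in\cC$ for all $\vp>0$. Every state lies on a cycle of $p$, and the product of the entries of $z(w-\vp\one)p$ along a cycle is at most one. So $z(w-\vp\one)$ stays bounded as $\vp\downarrow0$, and $w\in\cC$ by monotone convergence. Thus $\cC$ is closed.

The spectral radius of a nonnegative matrix whose entries are log-convex or identically zero is log-convex \cite{Ki}. Hence $\cC$ is convex. These facts give the stated properties of $\Lambda$. Its convex conjugate equals $I$ on $\cP$ and is infinite elsewhere, which gives the last formula.

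(ii) Here $w_i<\gamma_i$ and $\spr(z(w)p)<1$. Decompose according to the number of transitions up to time $t$. By \eqref{tail}, the first and the last sojourn contribute bounded factors. The complete sojourns between them contribute at most the largest entry of $\sum_{j\ge0}(z(w)p)^j\one$, which is finite.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Put
\[
\varphi(i,y):=\frac{\xi_ie^{-w_iy}}{\bar F_i(y)}\int_y^\infty\tilde f_i .
\]
This function is positive and continuous, and it is bounded by \eqref{tail}. A complete sojourn of length $u$ at $i$, followed by $j$, contributes $e^{w_iu}\xi_j/\xi_i$ to the likelihood ratio. For the first sojourn $\xi_i$ is replaced by $\varphi(i,y)$, and for the last one $\xi_j$ is replaced by $\varphi(Z_T)$. The product telescopes to the stated density.

For the stationary laws we multiply by the ratio of the initial densities. The logarithm of the likelihood ratio becomes
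\[
\ln\frac{\tilde q}{q\,\xi}(X_0)+w(X_0)Y_0+\int_0^Tw(X_t)\,dt+\ln\varphi(Z_T).
\]
The entropy bound follows, since $\tilde\EE Y_0<\infty$ and $\varphi$ is bounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
(i) Near $0$, $\Lambda(v)$ solves $\spr(z(v-\Lambda(v)\one)p)=1$. It is analytic by the implicit function theorem. Second order perturbation of the simple Perron eigenvalue gives
\[
(\one,\one)\ln\spr(e^\zeta p)=(\one,\zeta)+\tfrac12\big(\Pi\zeta,(G+G^*-\Id)\Pi\zeta\big)+O(|\zeta|^3).
\]
Insert $\zeta_i=\ln z_i(w_i)=d_iw_i+\frac12c_id_i^2w_i^2+O(|w|^3)$ with $w=\vp v-\Lambda(\vp v)\one$, so that the left side vanishes. The terms of order $\vp$ give $\nabla\Lambda(0)=\pi$ and $\zeta=\vp\hat v+O(\vp^2)$. The terms of order $\vp^2$ give the Hessian.

(ii) Write $z$ for $z(-s\one)$, and let $u_i:=s\int_0^\infty e^{-st}\EE_{i,0}v(X_t)dt$. Conditioning on the first transition gives $u=(1-z)v+zpu$. So $x:=v-pu$ satisfies $(\Id-pz)x=(\Id-p)v$. Under the stationary law, the initial state and the time of the first transition have the joint density $q_i\bar F_i(t)$, whose Laplace transform is $q_i(1-z_i)/s$. With $x':=(1-z)x$ we obtain
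\[
\int_0^\infty e^{-st}\,\EE[\bar v(X_0)v(X_t)]\,dt=\frac{(v,dv)}s-\frac{(v,x')}{s^2}.
\]
The equation for $x$ reads $(\Id-p)x+px'=(\Id-p)v$. Hence $x'\in H_0$, and applying $G$ gives $\Pi(1-z)^{-1}x'+(G-\Id)x'=v$. As $v\in H_0$ is arbitrary, $R(s)$ exists and $x'=R(s)v$. Subtracting $|\langle\pi,v\rangle|^2/s$ completes the proof.
\end{proof}

\end{document}
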